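\documentclass[amsmath,amssymb,twocolumn]{revtex4-1}
\usepackage{hyperref}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\qedbox}{\hfill$\square$}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\renewcommand{\paragraph}[1]{\par\smallskip\textit{#1}\hspace{0.5em}}

\begin{document}

\title{How much can kernel shape renormalization improve generalization?\\ Sharp bounds for Gaussian-equivalent data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The proportional-limit theory of Bayesian one-hidden-layer networks with $D$ outputs replaces the infinite-width kernel $K$ by $Q^*\otimes K$, where the order parameter $Q^*$ measures readout overlaps. For $D=1$ this cannot outperform a tuned infinite-width network. We determine by how much it can for $D\ge2$. We work within this theory, at fixed $D$ and temperature $T>0$, and assume the learning curves of Gaussian features. Both ingredients are exact for linear networks on Gaussian data. We prove that finite width divides the best infinite-width loss by at most an explicit factor $F(\chi)\le\chi^{2/5}$, where $\chi$ is the condition number of $Q^*$. Linear networks with two anticorrelated outputs approach $F(\chi)$, for every $\chi$ and every ratio $\alpha$ of examples to width. For normalized labels and fixed $D\ge2$, the largest factor over all tasks and priors grows at low temperature as $T^{-1/9}$ if $\alpha\le1$, and as $T^{-1/2}$ if $\alpha>1$.
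\end{abstract}

\maketitle

\paragraph{Introduction---}
An infinitely wide Bayesian network with Gaussian priors learns each output as if the others were absent \cite{Neal}. This changes in the proportional limit, where the number of examples $P$ and the width $N_1$ diverge together. There, the effective theory of Refs.~\cite{Li,Pacelli} multiplies the Neural Network Gaussian Process (NNGP) kernel by a data-dependent $D\times D$ matrix $Q^*$, an effect called kernel shape renormalization. Baglioni \emph{et al.} \cite{Baglioni} identified $Q^*$ with the overlaps between readout vectors, and confirmed the resulting output-output correlations by sampling finite networks.

The same work found that tuned infinite-width models generalize about as well as finite networks on image data, in line with Ref.~\cite{Lee}. For one output the explanation is due to Aiudi \emph{et al.} \cite{Aiudi}: a scalar $Q^*$ can be absorbed into the prior, so finite width achieves nothing that tuning cannot. A matrix cannot be absorbed. This leaves open how much the correlations measured in Ref.~\cite{Baglioni} can be worth.

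Kernels of the form $Q\otimes K$ are standard in multi-task regression \cite{Bonilla}, where they are known to help on suitable tasks. The closest analysis we know is by Solnon \cite{Solnon}, who compares oracle-tuned multi-task and single-task risks at fixed design, under polynomial spectral decay. A recent diagnostic concerns gains in joint uncertainty \cite{ZhouV}. Kernel renormalization itself has been extended to deep networks \cite{EWA}, and single-output nonlinear networks have been found to depart from it at large load through the condensation of hidden units \cite{TwoFluid}. To our knowledge, the largest gain available to shape renormalization has not been determined.

Here we determine it for kernels with the learning curves of Gaussian features. We obtain (i) a lower bound on the finite-width loss in terms of the readout overlaps, which reduces to the statement of Ref.~\cite{Aiudi} at $D=1$; (ii) linear networks with two outputs that approach this bound, and so beat every infinite-width model by an arbitrarily large factor; (iii) the order of the largest gain at given temperature, whose exponent jumps at $P=N_1$. All proofs are in the Supplemental Material (SM).

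\paragraph{Problem setting---}
We use the model of Ref.~\cite{Baglioni},
\begin{equation}
f(x)=\frac{v\,\sigma(wx/\sqrt{N_0})}{\sqrt{N_1}}\in\mathbb R^D .
\end{equation}
The entries of $w\in\mathbb R^{N_1\times N_0}$ and $v\in\mathbb R^{D\times N_1}$ have independent centered Gaussian priors with precisions $\lambda_0$ and $\lambda_1$. The posterior weighs the prior by $\exp[-\sum_{\mu=1}^P\|y^\mu-f(x^\mu)\|^2/2T]$, and $\langle\cdot\rangle$ is its average. The generalization loss is $\langle\|y-f(x)\|^2\rangle$, averaged over a fresh example. It includes both the label noise and the posterior variance. We let $P,N_1\to\infty$ at fixed load $\alpha=P/N_1$, fixed $D$ and fixed $T>0$.

\paragraph{Effective action and learning curves---}
In the effective theory, the network is a Gaussian process with kernel $Q^*\otimes K$. Here $K$ is the NNGP kernel and $Q^*$ minimizes
\begin{align}
\hat S(Q)={}&\Tr Q-\log\det Q+\frac{\alpha}{P}\,\mathbf y^T(T+Q\otimes K)^{-1}\mathbf y\nonumber\\
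&+\frac{\alpha}{P}\log\det\left(I+Q\otimes K/T\right)
\label{eq:Shat}
\end{align}
over positive-definite matrices, with $\mathbf y$ the vector of all training labels. When the minimizer is unique, the theory gives $Q^*=\lambda_1\langle vv^T\rangle/N_1$ \cite{Baglioni}.

Write $K(x,x')=T\varphi(x)\cdot\varphi(x')/(P\tau)$, where the features $\varphi$ are fixed and $\tau\propto T\lambda_1$ can take any positive value. If $Q=\sum_jq_ju_ju_j^T$ is a spectral decomposition, the mean output along $u_j$ is ridge regression on $\varphi$ with penalty
\begin{equation}
z_j=\tau/q_j .
\end{equation}

We describe these regressions by the standard learning curves for Gaussian features \cite{Canatar,Hastie,Bach}. A \emph{task} is a pair $(\nu,M)$ of nonzero measures. The measure $\nu$ on $(0,\infty)$ counts the eigenvalues of the feature covariance, divided by $P$, and satisfies $\int\log(1+s)\dd\nu<\infty$. The finite measure $M$ on $[0,\infty)$ takes positive-semidefinite $D\times D$ values and distributes $\mathbb E\,yy^T$ over these eigenvalues. Its atom at zero is the noise covariance. Each $z>0$ determines a unique $\kappa>0$ through
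\begin{equation}
z=\kappa\,\ell,\qquad \ell=1-\int\frac{s\dd\nu}{s+\kappa}.
\end{equation}
We use $z$ and $\kappa$ interchangeably as arguments, and set
\begin{align}
h&=1-\int\frac{s^2\dd\nu}{(s+\kappa)^2},& B&=\int\frac{\kappa^2\dd M}{(s+\kappa)^2},\nonumber\\
\Lambda&=\int_z^\infty\frac{1-\ell(z')}{z'}\dd z',& E&=\int\frac{z\dd M}{s+\kappa}.
\end{align}
With $B_j=u_j^TBu_j$ and $E_j=u_j^TEu_j$, the action and the loss become
\begin{align}
S(Q)&=\sum_j\Big[q_j-\log q_j+\alpha\Lambda+\frac{\alpha}{T}E_j\Big]_{z=z_j},\label{eq:S}\\
\epsilon_g(Q)&=\sum_j\Big[\frac{B_j}{h}+T\Big(\frac1\ell-1\Big)\Big]_{z=z_j}.\label{eq:eg}
\end{align}
The terms $B_j/h$ add up to the loss of the mean predictor, which we call $\epsilon_b(Q)$. The rest is the posterior variance. From now on $Q^*$ is any global minimizer of $S$.

Infinite width corresponds to $Q=I$. Tuning its temperature and readout prior gives the benchmark $\epsilon_\infty$, and the \emph{gain} $G$ is measured against it:
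\begin{equation}
\epsilon_\infty=\inf_{z>0}\frac{\Tr B}{h},\qquad G=\frac{\epsilon_\infty}{\epsilon_g(Q^*)}.
\label{eq:G}
\end{equation}
Tuning $\lambda_0$ as well could only lower the benchmark, so our upper bounds on $G$ would still hold.

For nonlinear networks on real data, Eqs.~\eqref{eq:S} and \eqref{eq:eg} are modeling assumptions. All our examples lie in a class where they are exact. In a \emph{Gaussian task}, $x\sim\mathcal N(0,C)$ and $y=\Theta^Tx+\xi$, with independent noise $\xi\sim\mathcal N(0,M_0)$. The covariance $C=\sum_is_i\Pi_i$ has finitely many fixed eigenvalues $s_i>0$, with $\Tr\Pi_i/P\to\nu_i>0$ and $s_i\Theta^T\Pi_i\Theta\to M_i$. Writing $[s]$ for a unit mass at $s$, the task is $\nu=\sum_i\nu_i[s_i]$, $M=M_0[0]+\sum_iM_i[s_i]$.

\begin{proposition}\label{prop}
Consider a linear network, $\sigma(t)=t$, on a Gaussian task, with $T\lambda_0\lambda_1N_0/P\to\tau>0$. The pair formed by $\lambda_1\langle vv^T\rangle/N_1$ and the generalization loss approaches, in probability, the convex hull of the pairs $(Q^*,\epsilon_g(Q^*))$.
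\end{proposition}

This follows from the known Wishart representation of linear networks \cite{Li,Bassetti} and known resolvent limits \cite{Bach}. Our contribution is the three theorems below.

\paragraph{Readout overlaps limit the gain over infinite width---}
For $\chi\ge1$ define
\begin{align}
F(\chi)&=\max_{0\le t\le1}\frac{r(t)^2}{t+(1-t)\,r(t)},\nonumber\\
r(t)&=\left[1+(\chi-1)(1-t^2)\right]^{1/4}.
\label{eq:F}
\end{align}

\begin{theorem}\label{th:overlap}
For every task, every $D$, and every positive-definite $Q$ with condition number $\chi$,
\begin{equation}
\epsilon_g(Q)\ \ge\ \epsilon_b(Q)\ \ge\ \frac{\epsilon_\infty}{F(\chi)}.
\end{equation}
Moreover $F(\chi)\le\chi^{2/5}$, and
\begin{align*}
F(\chi)&=1+\tfrac{8}{27}(\chi-1)+O\big((\chi-1)^2\big)&&(\chi\to1),\\
F(\chi)&\sim\tfrac35\,(4\chi/3)^{2/5}&&(\chi\to\infty).
\end{align*}
\end{theorem}

The factor $F$ needs no knowledge of the kernel spectrum, the teacher or the noise. It can be evaluated from the observable sampled in Ref.~\cite{Baglioni}. To fix the scale, take two outputs with $Q^*_{11}=Q^*_{22}=1$ and $Q^*_{12}=-0.1$, an off-diagonal entry of the size reported there for the vehicle classes of CIFAR10. The gain is then at most $F(11/9)\approx1.06$. Even $\chi=2$ allows only $F(2)\approx1.23$. Since the bound holds for every $Q$, no refinement of the saddle-point equation can evade it while the kernel keeps the form $Q\otimes K$.

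The proof exhibits one penalty that serves all output directions. A penalty that is too large inflates $B_j$, at most quadratically in $\kappa$. One that is too small inflates the factor $1/h$, which is common to all outputs. The concavity of $h$ prevents both effects from being large within a short range of penalties.

\paragraph{Two anticorrelated outputs reach the limit---}
A network does not choose $Q^*$ to minimize the test loss, so Theorem~\ref{th:overlap} could have been loose for the matrices that the posterior selects. The next result shows that it is exact.

\begin{theorem}\label{th:sharp}
Fix $\chi>1$ and $\alpha>0$. There is a family of Gaussian tasks with $D=2$ and of parameters $T,\tau$, indexed by $\delta>0$, such that as $\delta\to0$
\begin{equation}
\frac{2Q^*}{\Tr Q^*}\to\begin{pmatrix}1&-\rho\\-\rho&1\end{pmatrix},\qquad G\to F(\chi),
\end{equation}
uniformly over minimizers, where $\rho=(\chi-1)/(\chi+1)$. The teacher $\Theta$ in these tasks is random. No rule that predicts each output from the inputs and that output's own labels has expected loss below $\epsilon_\infty$ in the limit $P\to\infty$.
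\end{theorem}

The limiting matrix has condition number $\chi$, so $F$ cannot be improved at any point. The last assertion covers the NNGP of any architecture, and any two separate networks of any width, with hyperparameters fixed before the teacher and data are drawn. The whole gain is therefore due to coupling the outputs. Since $F$ is unbounded, the conclusion of Ref.~\cite{Aiudi} fails at $D=2$ by an arbitrarily large factor.

In the construction, the difference of the two labels is noiseless and needs large weights. Their sum is noisy and needs small ones. The readout vectors anti-align, which regularizes the sum $\chi$ times more strongly than the difference. We take $N_0\simeq(1-\delta)P$, where the loss is very sensitive to the penalty. Networks with erf or tanh activation realize the same example if $\lambda_0$ grows sufficiently fast with $P$ (SM, Sec.~\ref{sm:linear}).

\paragraph{The largest gain changes exponent at $P=N_1$---}
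Theorem~\ref{th:overlap} uses overlaps measured after training. We now bound the gain in terms of the hyperparameters alone. Call a task \emph{normalized} if $\mathbb E\|y\|^2=\Tr M([0,\infty))\le1$, as holds for one-hot labels.

\begin{theorem}\label{th:T}
For $0<T\le1$, every normalized task, every $\tau$ and every minimizer $Q^*$,
\begin{equation}
G\le\begin{cases}7\,(D^2/T)^{1/9}&\text{if }\alpha\le1,\\[2pt] T^{-1/2}&\text{for all }\alpha.\end{cases}
\label{eq:T}
\end{equation}
Conversely, let $2\le D\le T^{-1/7}$. There are a normalized Gaussian task and a value of $\tau$ such that, for every minimizer,
\begin{equation}
G\ge\begin{cases}c_\alpha\,(D^2/T)^{1/9}&\text{if }\alpha\le1,\\[2pt] c_\alpha\,T^{-1/2}&\text{if }\alpha>1,\ T\le T_\alpha.\end{cases}
\label{eq:Tlow}
\end{equation}
The constants $c_\alpha,T_\alpha>0$ depend only on $\alpha$.
\end{theorem}

Thus, with at least as many hidden units as examples, the best possible gain grows extremely slowly as the temperature falls. At any fixed $\alpha>1$ it can be far larger: our example has $\epsilon_g=O(\sqrt T)$ while $\epsilon_\infty\ge1/8$.

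The threshold comes from the saddle-point equation,
\begin{equation}
\tau=\Big[z\,(1-\alpha+\alpha\ell)+\frac{\alpha}{T}\,\psi_j\Big]_{z=z_j},\qquad \psi_j=z^2\frac{\mathrm dE_j}{\mathrm dz}.
\label{eq:saddle}
\end{equation}
For $\alpha\le1$ the first term increases with $z$. A direction can then receive a larger penalty only if its $\psi_j$ is smaller. The directions that most need a large penalty have a sizable $\psi_j$, and this conflict produces the exponent $1/9$. For $\alpha>1$ the monotonicity can fail, because the last determinant in Eq.~\eqref{eq:Shat} can outweigh the readout entropy and shrink a noisy direction.

\paragraph{Discussion---}
Within the stated model, these results give the exact worth of output-output correlations for the square loss in the most favorable case. They also indicate when that worth is small. Using the smallest penalty $z_-$ for all outputs gives $G\le1/h(z_-)$, by the argument that Ref.~\cite{Zhou} uses to bound the cost of overfitting. Large gains therefore require a kernel that strongly amplifies noise. If the $i$th eigenvalue decays as $i^{-b}$ with $b>1$, then $h=1-(1-1/b)(1-\ell)>1/b$ (compare Ref.~\cite{Mallinar}), so $G<b$ for every width and temperature. This is consistent with the observations of Refs.~\cite{Baglioni,Lee} on images.

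Our extremal examples are regression tasks near the interpolation threshold, and the one for $\alpha>1$ has an extremely ill-conditioned covariance. We do not show that the bounds are reached with one-hot labels. Nor do we prove the effective theory for nonlinear networks, which can leave it by condensation \cite{TwoFluid}. For such networks the bounds provide a test. When the Gaussian learning curves are accurate and the overlaps concentrate, a measured gain above $F(\chi)$ shows that the network has learned something that no kernel $Q\otimes K$ with those overlaps can explain.

\clearpage
\onecolumngrid
\begin{center}
{\Large Supplemental Material}
\end{center}

\section{Properties of the learning curves and of the saddle point}\label{sm:prelim}

A prime on $h$ denotes the derivative in $\kappa$. The function $\ell(\kappa)$ increases strictly to $1$, so $\kappa\mapsto z$ is an increasing bijection from $\{\kappa>0:\ell>0\}$ onto $(0,\infty)$. We use three facts.
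\begin{enumerate}
\item[(a)] On all of $(0,\infty)$, $h(\kappa)$ is strictly increasing and concave, and $z(\kappa)=\int_0^\kappa h$. Where $z>0$, we have $0<\ell<h<1$.
\item[(b)] Where $z>0$, we have $\kappa h'<2h$. Hence $\kappa^2/h$ increases strictly to infinity.
\item[(c)] Each $B_j$ is nondecreasing in $\kappa$, and $B_j/\kappa^2$ is nonincreasing.
\end{enumerate}
Facts (a) and (c) are read off the integrands, using $\int_0^\kappa s^2(s+t)^{-2}\dd t=s\kappa/(s+\kappa)$. For (b), bound $h$ by its tangent at $\kappa$ to get $0<z\le\kappa h-\kappa^2h'/2$.

Since $S(Q)\ge\Tr Q-\log\det Q$, minimizers exist. Varying $q_j$ at fixed eigenvectors gives Eq.~\eqref{eq:saddle}. Put $m_j=u_j^TMu_j$. Using $\mathrm d\kappa/\mathrm dz=1/h$,
\begin{equation}
\psi_j=zE_j-\frac{z^3}{h}\int\frac{\mathrm dm_j}{(s+\kappa)^2}
=z^2\int\frac{s\dd m_j}{(s+\kappa)^2}+\frac{\ell^2}{h}\,(\kappa h-z)\,B_j .
\label{eq:psi}
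\end{equation}
Both terms of the last expression are nonnegative, so each is a lower bound on $\psi_j$. The first expression gives $\psi_j\le zE_j$.

All our examples have $M=\sum_am_a\,e_ae_a^T$ for a fixed orthonormal basis $(e_a)$. Let $S_a(q)$ and $\epsilon_a(q)$ be the action and loss of the single-output task $(\nu,m_a)$. Then
\begin{equation}
S(Q)=\sum_{a,j}(e_a\cdot u_j)^2S_a(q_j),\qquad \epsilon_g(Q)=\sum_{a,j}(e_a\cdot u_j)^2\epsilon_a(q_j).
\label{eq:decouple}
\end{equation}
As $\sum_j(e_a\cdot u_j)^2=1$, we have $\min S=\sum_a\min S_a$. At any minimizer, $q_j$ minimizes $S_a$ whenever $e_a\cdot u_j\ne0$. It therefore suffices to control all minimizers of each $S_a$, and no uniqueness is needed.

In all our examples $\nu$ has mass $1-\delta$. Then, using $1-x^2\le2(1-x)$,
\begin{equation}
\ell=\delta+\int\frac{\kappa\dd\nu}{s+\kappa},\qquad \delta\le\ell\le h\le2\ell .
\label{eq:mass}
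\end{equation}

\section{Proof of the overlap bound (Theorem \ref{th:overlap})}\label{sm:overlap}

The case $\chi=1$ is immediate, so let $\chi>1$. Let $\kappa_j$, $h_j$ and $R_j$ be the values of $\kappa$, $h$ and $B_j/h$ at $z_j$. Subscripts $-$ and $+$ refer to the smallest and the largest penalty, so that $z_+/z_-=\chi$. For any $\kappa_m\ge\kappa_-$, with $h_m=h(\kappa_m)$, facts (b) and (c) give
\begin{equation}
\frac{B_j(\kappa_m)}{h_m}\le\frac{h_j}{h_m}\,R_j\quad\text{if }\kappa_j\ge\kappa_m,
\qquad
\frac{B_j(\kappa_m)}{h_m}\le\frac{\kappa_m^2/h_m}{\kappa_-^2/h_-}\,R_j\quad\text{if }\kappa_j\le\kappa_m .
\label{eq:compare}
\end{equation}
Choose $\kappa_m=\bar r\kappa_-$ with $\bar r=(h_+/h_-)^{1/2}>1$. By (b), $\kappa_-<\kappa_m<\kappa_+$. Both prefactors in Eq.~\eqref{eq:compare} are at most $g=h_+/h_m$. Summing over $j$ yields $\epsilon_\infty\le g\,\epsilon_b(Q)$.

It remains to show $g\le F(\chi)$. Rescale the $\kappa$ and $h$ axes so that $\kappa_-=h_-=1$. This preserves $g$, $\bar r$ and the ratio $\chi=\int_0^{\kappa_+}h\big/\int_0^{\kappa_-}h$. Let $L(\kappa)=t+(1-t)\kappa$ be the line through $(1,1)$ and $(\bar r,h_m)$. Then $t<1$ and
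\begin{equation}
g=\frac{\bar r^2}{t+(1-t)\bar r}.
\end{equation}
By concavity, $h\le L$ on $(0,1)$, $h\ge L$ on $(1,\bar r)$, and $h'\le1-t$ on $(\bar r,\kappa_+)$. Hence
\begin{equation}
0<z_-\le\int_0^1L=\frac{1+t}{2},\qquad
z_+-z_-\ge\int_1^{\bar r}L+\int_{\bar r}^{\kappa_+}\frac{hh'}{1-t}=\frac{\bar r^4-1}{2(1-t)}.
\end{equation}
It follows that $|t|<1$ and $\chi-1\ge(\bar r^4-1)/(1-t^2)$, that is, $\bar r\le r(|t|)$. Since $\bar r>1$,
\begin{equation}
\frac1g=\frac{t}{\bar r^2}+\frac{1-t}{\bar r}\ge\frac{|t|}{\bar r^2}+\frac{1-|t|}{\bar r}\ge\frac{|t|}{r(|t|)^2}+\frac{1-|t|}{r(|t|)}\ge\frac1{F(\chi)} .
\end{equation}

We turn to the properties of $F$. For $0\le t<1$ put $r=r(t)$, $H=t+(1-t)r\in[1,r]$ and $g=r^2/H$. Then
\begin{equation}
\chi=\frac{r^4-t^2}{H^2-t^2}\cdot\frac{H^2-t^2}{1-t^2}\ge g^2\cdot r\,\frac{H+t}{1+t}\ge g^2r\ge g^{5/2}.
\end{equation}
At $t=1$ we have $g=1$. Thus $F\le\chi^{2/5}$.

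Near $\chi=1$, uniformly in $t$, $g=1+\frac14(1+t)(1-t^2)(\chi-1)+O((\chi-1)^2)$. The coefficient is largest at $t=1/3$, where it equals $8/27$.

For large $\chi$ write
\begin{equation}
g=r^2\left[1+\frac{(r^4-1)(r-1)}{(\chi-1)(1+t)}\right]^{-1}.
\end{equation}
With $r=x\chi^{1/5}$ and $x$ in a compact subset of $(0,\infty)$, we have $t\to1$ and $g/\chi^{2/5}\to x^2/(1+x^5/2)$ uniformly. Since $1+t\le2$, the ratio $g/\chi^{2/5}$ is uniformly small when $x$ is small or large. The limit is largest at $x^5=4/3$, where it equals $\frac35(4/3)^{2/5}$.\qedbox

\section{Construction of the extremal two-output task (Theorem \ref{th:sharp})}\label{sm:sharp}

\subsection{The task}

Let $t$ attain the maximum in Eq.~\eqref{eq:F}, and write $r=r(t)$ and $F=F(\chi)$. The maximized expression equals $1$ at $t=1$. At $t=0$ it exceeds $1$ and has positive derivative. Hence $0<t<1$. Define positive numbers $k_1,k_2,k_m$ by
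\begin{equation}
1+2k_1=1/t,\qquad 1+2k_2=r^2/t,\qquad k_m=rk_1 .
\end{equation}
Substitution gives
\begin{equation}
\frac{k_2(1+k_2)}{k_1(1+k_1)}=\chi,\qquad
\frac{1+2k_2}{1+2k_m}=\frac{k_m^2/(1+2k_m)}{k_1^2/(1+2k_1)}=F .
\label{eq:k}
\end{equation}

Let $p_1=\chi^2/(1+\chi^2)$, $p_2=1/(1+\chi^2)$ and $N_0/P\to1-\delta$. The covariance has eigenvalues $s_1=p_1$ and $s_2=1/\delta$, on fractions $p_1$ and $p_2$ of the coordinates. Draw $\theta\sim\mathcal N(0,I/N_0)$ and let $\theta_a=\Pi_a\theta$. With $e_1=(1,-1)/\sqrt2$ and $e_2=(1,1)/\sqrt2$, the labels are
\begin{equation}
y=(\theta_1\cdot x)\,e_1+(\theta_2\cdot x+\zeta)\,e_2,\qquad \zeta\sim\mathcal N(0,\Delta),\qquad \Delta=\delta^2k_m(1+k_m).
\end{equation}
Almost surely this is a Gaussian task with
\begin{equation}
\nu=(1-\delta)\big(p_1[s_1]+p_2[s_2]\big),\qquad m_1=p_1s_1[s_1],\qquad m_2=p_2s_2[s_2]+\Delta[0].
\end{equation}
Take $T=\delta^6$ and $\tau=\alpha c/T$, where $c=p_a\delta^4k_a^2(1+k_a)^2$. By Eq.~\eqref{eq:k}, $c$ is the same for $a=1$ and $a=2$. At $\kappa=\delta k$, as $\delta\to0$ and locally uniformly in $k>0$,
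\begin{equation}
\ell\sim\delta(1+k),\quad h\sim\delta(1+2k),\quad z\sim\delta^2k(1+k),\quad B_1\sim\delta^2k^2,\quad B_2\sim\Delta .
\label{eq:scaling}
\end{equation}

\subsection{Infinite width and separate learning}

Here $\Tr B=\Delta+(\kappa h-z)/(1-\delta)$. Let $z_*=(1-\delta)\Delta$, with corresponding value $\kappa_*$. Convexity of $z(\kappa)$ gives $z_*\ge z+h(\kappa_*-\kappa)$, so
\begin{equation}
(1-\delta)\frac{\Tr B}{h}=\kappa+\frac{z_*-z}{h}\ge\kappa_* ,
\end{equation}
with equality at $z_*$. Therefore $\epsilon_\infty=\kappa_*/(1-\delta)\sim\delta k_m$.

The two outputs are $[(\theta_2\pm\theta_1)\cdot x+\zeta]/\sqrt2$. Taken alone, each is a linear model with teacher law $\mathcal N(0,I/2N_0)$ and noise variance $\Delta/2$. Its conditional mean is ridge regression with penalty $\Delta N_0/P\to z_*$, the familiar optimal penalty \cite{DW}. The conditional mean minimizes the expected square loss among all rules that use only that output's labels. By Sec.~\ref{sm:linear}, the total loss of these two regressions converges in probability to $\epsilon_\infty$. Fatou's lemma gives the last assertion of the theorem.

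\subsection{Finite width}

We have $0\le z(1-\ell)\le\int s\dd\nu\le1/\delta$. By Eqs.~\eqref{eq:saddle} and \eqref{eq:psi}, every stationary point of $S_a$ satisfies
\begin{equation}
p_a\Big(\frac{s_az}{s_a+\kappa}\Big)^2-\delta^5\ \le\ c\ \le\ p_az^2+\Delta\,\ell z+\frac{Tz}{\alpha}.
\end{equation}
Both outer expressions increase with $\kappa$, since $z/(s_a+\kappa)=\ell\kappa/(s_a+\kappa)$. At $\kappa=\delta k$, both are asymptotic to $p_a\delta^4k^2(1+k)^2$. Evaluating them at fixed values of $k$ on either side of $k_a$ shows that $\kappa/\delta\to k_a$, uniformly over the stationary points.

Set $\bar q_a=\tau/[\delta^2k_a(1+k_a)]$, so that $\bar q_1/\bar q_2=\chi$. By the discussion of Eq.~\eqref{eq:decouple},
\begin{equation}
\|Q^*e_a-\bar q_ae_a\|^2=\sum_j(e_a\cdot u_j)^2(q_j-\bar q_a)^2=o(\bar q_a^2).
\end{equation}
Thus $Q^*/\bar q_2\to\chi e_1e_1^T+e_2e_2^T$, which is the stated limit after normalization. The posterior variance is at most $2T/\delta=2\delta^5$. Equations \eqref{eq:decouple}, \eqref{eq:scaling} and \eqref{eq:k} now give
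\begin{equation}
\frac{\epsilon_g(Q^*)}{\delta}\to\frac{k_1^2}{1+2k_1}+\frac{k_m(1+k_m)}{1+2k_2}=\frac{k_m^2+k_m(1+k_m)}{F\,(1+2k_m)}=\frac{k_m}{F}.
\end{equation}
Hence $G\to F$.\qedbox

\section{Upper bounds at fixed temperature (Theorem \ref{th:T}, first part)}

We keep the notation of Sec.~\ref{sm:overlap}, without rescaling the axes, and write $\epsilon=\epsilon_g(Q^*)$.

\subsection{Arbitrary load}

Letting $z\to\infty$ shows that $\epsilon_\infty\le1$. Equation \eqref{eq:compare} with $\kappa_m=\kappa_-$ shows that $\epsilon_b\ge h_-\epsilon_\infty$. Since $\ell_-<h_-<1$,
\begin{equation}
\epsilon\ge\epsilon_b+T\Big(\frac1{\ell_-}-1\Big)\ge\epsilon_\infty\Big(h_-+\frac{T}{h_-}-T\Big)\ge\epsilon_\infty\big(2\sqrt T-T\big)\ge\epsilon_\infty\sqrt T .
\end{equation}

\subsection{Load $\alpha\le1$}

Put $g=G/2$. We may assume $g\ge3$, since otherwise $G<6$. Using (b), define $\kappa_m>\kappa_-$ by $\kappa_m^2/h_m=g\,\kappa_-^2/h_-$. In particular $\kappa_m\ge\sqrt g\,\kappa_-$.

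We first find a direction that needs a large penalty. By definition of $\epsilon_\infty$, $\sum_jB_j(\kappa_m)/h_m\ge2g\epsilon$. By Eq.~\eqref{eq:compare}, the directions with $h_j\le gh_m$ contribute at most $g\epsilon$ to this sum. So some direction $k$ satisfies
\begin{equation}
h_k>g\,h_m,\qquad B_k(\kappa_k)\ge B_k(\kappa_m)\ge\frac{g\,\epsilon\,h_m}{D}.
\label{eq:bad}
\end{equation}

Next we bound $\psi_k$ from below. By (a) and (b), $h'\le2h_m/\kappa_m$ on $[\kappa_m,\kappa_k]$. As $h_k\ge3h_m$, this forces $\kappa_k\ge2\kappa_m$. Concavity then gives $z_k\ge(\kappa_k-\kappa_m)h_k/2\ge\kappa_kh_k/4$, so $\ell_k\ge h_k/4$. Also
\begin{equation}
\kappa_kh_k-z_k=\int_0^{\kappa_k}(h_k-h)\ge\frac{\kappa_m}{2h_m}\int_{\kappa_m}^{\kappa_k}(h_k-h)\,h'=\frac{\kappa_m(h_k-h_m)^2}{4h_m}\ge\frac{\kappa_mh_k^2}{9h_m}.
\end{equation}
Inserting these estimates and Eq.~\eqref{eq:bad} into the last term of Eq.~\eqref{eq:psi},
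\begin{equation}
\psi_k(z_k)\ge\frac{g\,\epsilon\,\kappa_mh_k^3}{144\,D}\ge\frac{g^{9/2}\,\epsilon\,\kappa_-h_-^3}{144\,D}.
\label{eq:psilow}
\end{equation}

For the direction with the smallest penalty, the measure $m_-$ has mass at most one. The Cauchy--Schwarz inequality gives
\begin{equation}
\psi_-(z_-)\le\kappa_-\ell_-^2\int\frac{\kappa_-\dd m_-}{s+\kappa_-}\le\kappa_-\ell_-^2\sqrt{B_-(\kappa_-)}\le\kappa_-\ell_-^2\sqrt{\epsilon\,h_-}\,.
\label{eq:psiup}
\end{equation}

For $\alpha\le1$ the function $z(1-\alpha+\alpha\ell)$ is increasing, so Eq.~\eqref{eq:saddle} implies $\psi_k(z_k)\le\psi_-(z_-)$. Combining Eqs.~\eqref{eq:psilow} and \eqref{eq:psiup},
\begin{equation}
g^9\le\frac{144^2D^2\,\ell_-^4}{\epsilon\,h_-^5}\le\frac{144^2D^2}{\epsilon\,\ell_-}.
\end{equation}
Finally $\ell_-<h_m<1/3$, so the posterior variance gives $\epsilon\ell_-\ge T(1-\ell_-)\ge2T/3$. Thus $g^9\le31104\,D^2/T<(7/2)^9D^2/T$, which proves Eq.~\eqref{eq:T}.\qedbox

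\section{Extremal tasks at fixed temperature (Theorem \ref{th:T}, second part)}

In both constructions $M$ is diagonal, so Eq.~\eqref{eq:decouple} applies.

\subsection{Load $\alpha\le1$}

Let $\delta=(T/D^2)^{1/9}$. The hypothesis $2\le D\le T^{-1/7}$ gives $D\delta\le1$ and $\delta\le1/2$. Put $s_*=1/(D\delta^3)\ge1$ and $c=D\delta^8$, so that $T\le c$ and $Dc=T/\delta$. Take
\begin{equation}
\nu=\frac{1-\delta}{2}\big([1]+[s_*]\big),\qquad m_1=\tfrac12[s_*],\qquad m_a=c\,[0]\quad(2\le a\le D),\qquad\tau=\frac{\alpha c}{T}.
\end{equation}
The task is normalized, because $Dc\le\delta^6$.

\emph{Infinite width.} For $\kappa\ge s_*$ we have $B_1\ge1/8$. For $\kappa\le s_*$,
\begin{equation}
\Tr B\ge\frac{\kappa^2}{8s_*^2}+\frac{Dc}{2}\ge\frac{D^2\delta^6(\kappa+\delta)^2}{16},\qquad h\le2(\kappa+\delta),
\end{equation}
by Eq.~\eqref{eq:mass}. Hence $\epsilon_\infty\ge D^2\delta^7/32=T/(32\delta^2)$.

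\emph{First output.} At a minimizer of $S_1$, Eqs.~\eqref{eq:saddle} and \eqref{eq:psi} give $c\ge\psi_1\ge\ell^2s_*B_1\ge\delta^2s_*B_1$. So $B_1\le T$ and $\epsilon_1\le2T/\delta$.

\emph{Other outputs.} At a minimizer of $S_a$, the same equations give $c\le cz+Tz/\alpha\le2cz/\alpha$. So $\kappa\ge z\ge\alpha/2$, and $\ell\ge\alpha/12$ by Eq.~\eqref{eq:mass}. Hence $\epsilon_a\le12(c+T)/\alpha\le24c/\alpha$.

Summing, $\epsilon_g(Q^*)\le26\,T/(\alpha\delta)$. Therefore $G\ge\alpha/(832\,\delta)$, which is the first case of Eq.~\eqref{eq:Tlow}.

\subsection{Load $\alpha>1$}

Let $\delta=\sqrt T$ be sufficiently small, depending only on $\alpha$. Put $p=(1+1/\alpha)/2$, $\bar p=1-p-2\delta\ge(1-p)/2$ and $s_*=\exp(\delta^{-3/2})$. Take
\begin{equation}
\nu=\delta\,[\delta]+\bar p\,[1]+p\,[s_*],\qquad m_1=\tfrac12[\delta],\qquad m_2=\delta\,[0],\qquad m_a=0\quad(a\ge3),\qquad\tau=\delta^3 .
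\end{equation}
This task is normalized and $\nu$ has mass $1-\delta$. Up to a constant, $S_a=W+\alpha E_a/T$, where
\begin{equation}
W(z)=\frac{\tau}{z}+\log z+\alpha\Lambda(z),\qquad z\frac{\mathrm dW}{\mathrm dz}=1-\frac\tau z-\alpha(1-\ell).
\end{equation}

\emph{Infinite width.} For $\kappa\ge\delta$ we have $B_1\ge1/8$. For $\kappa\le\delta$, Eq.~\eqref{eq:mass} gives $h\le6\delta$, so $B_2/h\ge1/6$. Hence $\epsilon_\infty\ge1/8$.

\emph{Outputs $a\ge2$.} If $z\le\sqrt{s_*}$, then $\kappa\le\sqrt{s_*}/\delta=o(s_*)$ as $\delta\to0$, so $1-\ell\ge p-o(1)$. Since $\alpha p-1=(\alpha-1)/2$, we get $z\,\mathrm dW/\mathrm dz\le-(\alpha-1)/4$ on this range. For every $z\le1$, therefore,
\begin{equation}
W(z)-W(\sqrt{s_*})\ge\frac{\alpha-1}{8}\,\delta^{-3/2}>\frac\alpha\delta .
\end{equation}
On the other hand, $0\le\alpha E_a/T\le\alpha/\delta$ everywhere. Every minimizer of $S_a$ thus has $\kappa\ge z>1$ and $\ell\ge\bar p/2$. Since $DT\le\delta$, these outputs contribute at most $2(\delta+DT)/\bar p\le4\delta/\bar p$ to the loss.

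\emph{First output.} We claim that every minimizer of $S_1$ has $z\le12\tau$. Suppose $z>\tau$. Here
\begin{equation}
E_1=\frac{z}{2(\delta+\kappa)}=\frac{\ell\,\kappa}{2(\delta+\kappa)},\qquad E_1\big|_{z=\tau}\le\frac{\delta^2}{2},\qquad 1-\ell\le\min\Big\{1,\frac{s_*}{z}\Big\}.
\end{equation}
Above $\tau$ we have $z\,\mathrm dW/\mathrm dz\ge-\alpha(1-\ell)$. Comparing the action at the penalties $z$ and $\tau$ gives
\begin{equation}
E_1(z)\le\frac{\delta^2}{2}+T\int_\tau^z\frac{1-\ell(z')}{z'}\dd z'
\le\delta^2\Big[\frac12+\min\Big\{\log\frac z\tau,\ 1+\log\frac{s_*}{\tau}\Big\}\Big].
\end{equation}
We use this bound three times.
\begin{enumerate}
\item The right side is $O(\sqrt\delta)$. This excludes $\kappa\ge1$, where $E_1\ge\bar p/8$.
\item Now $z<1$, so the right side is $O(\delta^2\log(1/\delta))$. This excludes $\kappa\ge\delta$, where $E_1\ge\delta/4$.
\item Now $E_1\ge z/(4\delta)$. So $x=z/\tau$ satisfies $x/4\le1/2+\log x$, which implies $x\le12$.
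\end{enumerate}
The claim follows. Consequently $\kappa\le12\delta^2$, $B_1\le72\delta^2$ and $\epsilon_1\le73\delta$.

Altogether $\epsilon_g(Q^*)\le(73+4/\bar p)\sqrt T$. With $\epsilon_\infty\ge1/8$, this is the second case of Eq.~\eqref{eq:Tlow}.\qedbox

\section{The proportional limit of linear networks (Proposition \ref{prop})}\label{sm:linear}

Let $X$, $Y$ and $\Xi$ have the training inputs, labels and noises as rows. Define
\begin{equation}
\hat C=X^TX/P,\qquad J=(\hat C+z)^{-1},\qquad \hat\Theta=JX^TY/P,\qquad \hat R=M_0+(\hat\Theta-\Theta)^TC(\hat\Theta-\Theta).
\end{equation}

\subsection{Exact representation}

Under the prior, $Q=\lambda_1vv^T/N_1$ has the Wishart density proportional to $(\det Q)^{(N_1-D-1)/2}e^{-N_1\Tr Q/2}$. Given $v$, the coefficient matrix $w^Tv^T/\sqrt{N_0N_1}$ has independent rows with law $\mathcal N(0,Q/(\lambda_0\lambda_1N_0))$. The posterior density of $Q$ is therefore proportional to
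\begin{equation}
(\det Q)^{-(D+1)/2}\,e^{-N_1\hat S(Q)/2},
\end{equation}
with $\hat S$ as in Eq.~\eqref{eq:Shat} and $\varphi(x)=x$. Given $Q$ and the data, the coefficient vector along $u_j$ is Gaussian with mean $\hat\Theta u_j$ and covariance $TJ/P$, both evaluated at $z_j$. The conditional loss is
\begin{equation}
\hat\epsilon(Q)=\sum_j\Big[u_j^T\hat Ru_j+\frac TP\Tr CJ\Big]_{z=z_j}.
\end{equation}
Likewise, $\hat S$ has the form \eqref{eq:S} with $\ell$, $\Lambda$ and $E$ replaced by
\begin{equation}
\hat\ell=1-\frac1P\Tr\hat CJ,\qquad\hat\Lambda=\int_z^\infty\frac{1-\hat\ell(z')}{z'}\dd z',\qquad\hat E=\frac zP\,Y^T\Big(\frac{XX^T}{P}+z\Big)^{-1}Y .
\end{equation}

\subsection{Random-matrix limits}

We use the following known result (Ref.~\cite{Bach}, Proposition 1 and its application to ridge regression in Sec.~4.2). For the inputs of a Gaussian task, fixed $z>0$, and deterministic $A\succeq0$ such that each $\Tr A\Pi_i$ converges, almost surely
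\begin{equation}
z\Tr AJ-\kappa\Tr A(C+\kappa)^{-1}\to0,\qquad z^2\Tr AJCJ-\frac{\kappa^2}{h}\Tr AC(C+\kappa)^{-2}\to0 .
\label{eq:rmt}
\end{equation}
Taking $A=I/P$ and $A=C/P$ gives
\begin{equation}
\hat\ell\to\ell,\qquad\frac1P\Tr CJ\to\frac1\ell-1,\qquad\frac zP\Tr CJ^2\to\frac1\ell-\frac1h .
\end{equation}
Write $Y=X\Theta+\Xi$, so that $\hat\Theta-\Theta=-zJ\Theta+JX^T\Xi/P$. Given $X$, the entries of $\hat R$ and $\hat E$ are quadratic polynomials in the Gaussian noise. Their variances are $O(1/P)$, because $\|J\|\le1/z$ and $\|\hat CJ\|\le1$. Hence, in probability,
\begin{align}
\hat R&=z^2\Theta^TJCJ\Theta+M_0\Big[1+\frac1P\Tr C(J-zJ^2)\Big]+o(1)\ \to\ \frac Bh,\\
\hat E&=z\,\Theta^T(I-zJ)\Theta+M_0\hat\ell+o(1)\ \to\ E .
\end{align}
Here we used Eq.~\eqref{eq:rmt} with $A=\Theta uu^T\Theta^T$ for fixed $u\in\mathbb R^D$, and polarization.

With probability tending to one, $\|\hat C\|$ and $\Tr Y^TY/P$ are bounded by a constant. On that event all these functions have bounded $z$-derivatives on compact subsets of $(0,\infty)$, so the convergence is locally uniform. The bound $1-\hat\ell\le\Tr\hat C/(Pz)$ extends it to $\hat\Lambda$. Thus $\hat S\to S$ and $\hat\epsilon\to\epsilon_g$ in probability, uniformly on compact sets of positive-definite matrices.

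\subsection{Concentration of the order parameter}

Let $S_0(Q)=\Tr Q-\log\det Q$. It has compact sublevel sets, and $\hat S\ge S_0$. On the same event, $\hat\epsilon(Q)\le\mathrm{const}\cdot(1+\Tr Q)$, since $\Tr\hat\Theta^T\hat\Theta\le\Tr Y^TY/(Pz)$. For any level $L$ and $N_1>D$,
\begin{equation}
\int_{S_0>L}(1+\Tr Q)(\det Q)^{-\frac{D+1}{2}}e^{-N_1\hat S/2}\dd Q\le e^{-(N_1-D-1)L/2}\int(1+\Tr Q)\,e^{-\frac{D+1}{2}\Tr Q}\dd Q .
\end{equation}
The last integral is finite. For every $\eta>0$, a neighborhood of a minimizer contributes at least $e^{-N_1(\min S+\eta)/2}$ to the normalization, with probability tending to one. Choosing $L>\min S$ makes the region $S_0>L$ negligible for the posterior averages of $1$, $Q$ and $\hat\epsilon$. On the compact remainder, uniform convergence shows that the posterior concentrates on the minimizers of $S$. Averaging $(Q,\hat\epsilon(Q))$ proves the proposition.\qedbox

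\subsection{Nonlinear activations with small hidden weights}

Let $\sigma$ be Lipschitz, with $\sigma(0)=0$ and $\sigma'(0)\ne0$. Fix the sizes and the data, and write $w=\tilde w/\sqrt{\lambda_0}$ and $v=\tilde v/\sqrt{\lambda_1}$. Let $\lambda_0\to\infty$ at fixed $\lambda_0\lambda_1/\sigma'(0)^2$. Then $\sqrt{\lambda_0}\,\sigma(t/\sqrt{\lambda_0})\to\sigma'(0)t$, with a bound proportional to $|t|$, and the likelihood is at most one. By dominated convergence, the posterior averages of $Q$ and of the loss tend to those of a linear network. A diagonal choice $\lambda_0=\lambda_0(P)$ therefore reproduces the limits of Proposition~\ref{prop}, and with them the example of Theorem~\ref{th:sharp}.

\end{document}
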